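# Optimal institutional incentives with an exit option: trading time for cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Chen and Szolnoki found the rewarding and punishing strategies that bring a well-mixed population to cooperation level $1-\delta$ at the least quadratic cost. In their compulsory public goods game this cost is of order $\ln(1/\delta)$, however long the institution waits. We determine how far it can be lowered when players may opt out, using the optional game of Hauert et al. with incentives applied only where a game is played. If the synergy factor satisfies $r\le2$, neither reward nor punishment becomes cheaper to leading order as $\delta\to0$. If $r>2$, the minimal cost under a deadline $T$ is $K/T+O(T^{-2})$ for each small $\delta$, with an explicit $K$ and an explicit feedback strategy. For $T\gg\ln(1/\delta)$ we obtain the leading-order trade-off between cost and deadline in closed form. For $r>2$ we also prove a lower bound for every way of allocating the budget within groups, and match it up to a constant factor. Finally, for $r>2$, long deadlines and small $\delta$, reward is cheaper than punishment once the outside payoff exceeds an explicit threshold.

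**Keywords:** Evolution of cooperation; Optional public goods game; Institutional incentives; Optimal control; Lower bounds

## 1. Introduction

An institution can overcome a social dilemma by rewarding contributors or punishing free riders, but it has to pay for doing so. Wang, Chen and Szolnoki [1] turned this into an optimal control problem for the public goods game. They minimized the time integral of the squared incentive budget and found the optimal strategies exactly, with punishment cheaper than reward from almost all initial states in their numerical comparison. They left the terminal time free and proposed the role of time as a topic for further study.

Later works treated regular networks [2], combined incentives [3] and payoff-observation errors [4], while Duong and Han [5] optimized constant incentives in finite populations. In these problems participation is compulsory. Sasaki et al. [6,7] showed that an exit option lets small constant penalties establish cooperation, and that it helps rewards much less. They did not optimize over time-dependent strategies. To our knowledge, it has remained unknown how much of the optimal cost an exit option can remove, and how long this takes.

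Control of cyclic games has been studied with other objectives. Griffin and Belmonte [8] optimized a tax that stabilizes coexistence. Closest in mechanism is the work of Gluzman, Scott and Vladimirsky [9]. They computed numerically the trade-off between total dose and treatment time in a cyclic tumor model, and observed that short, well-timed bursts save dose at the expense of time. Feedback acting on a conserved quantity [10] and averaging of weak controls over periodic orbits [11] are established ideas, and we use both.

In this work we keep the cost functional and target of [1], and add a deadline and the loners of Hauert et al. [12]. For $r>2$, small $\delta$, and every deadline $T$ above a constant multiple of $\ln(1/\delta)$, we prove that the minimal cost is of order

$$
\frac{\ln^2\!\big(1+\sqrt{\delta^{-\gamma}/T}\,\big)}{\ln(1/\delta)},\qquad \gamma=\frac{2(r-\sigma-r/n)}{r-2},
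$$

where $n$ is the group size and $\sigma$ is the loner's payoff. The lower bound holds for every allocation of the budget within groups that play. The upper bound needs only reward or only punishment. For these two incentives we find the exact constants in two limits, and we show that for $r\le2$ they save nothing at leading order. We also identify when the ranking found in [1] is reversed.

## 2. Model and methods

### 2.1. Optional public goods game with dynamic incentives

An infinite, well-mixed population contains cooperators, defectors and loners with frequencies $x,y,z$. Groups of $n$ players form at random, and loners receive $\sigma$. If a group has at least two participants, each cooperator contributes $1$, and the total is multiplied by $r$ and shared among the participants. A sole participant receives $\sigma$. We assume $1<r<n$ and $0<\sigma<r-1$, and write

$$
\alpha=r-1-\sigma,\qquad d=1-\frac rn,\qquad \beta=\frac r2-1,\qquad \gamma=\frac{\alpha+d}{\beta}\quad(\text{if } r>2).
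$$

As in [1], each group has a budget $nu(t)\ge0$. It is divided equally among the cooperators as a reward, or among the defectors as a fine. No incentive is applied where no game takes place.

A participant finds a partner with probability $\omega=1-z^{n-1}$. The mean reward of a cooperator is $u\ell_R$ and the mean fine of a defector is $u\ell_P$, where

$$
\ell_R=\frac{1-(1-x)^n}{x}-nz^{n-1},\qquad \ell_P=\frac{1-(1-y)^n}{y}-nz^{n-1}.
$$

Each individual share lies between $u$ and $nu$, so $\omega\le\ell_R,\ell_P\le n\omega$.

Let $e_C,e_D$ be the changes that incentives make to the mean payoffs of cooperators and defectors. We consider four classes of strategies:

- **Reward ($R$):** $e_C=u\ell_R$ and $e_D=0$.
- **Punishment ($P$):** $e_C=0$ and $e_D=-u\ell_P$.
- **Mixed (mix):** $e_C=u'\ell_R$ and $e_D=-(u-u')\ell_P$, with $0\le u'(t)\le u(t)$. This includes the switching strategies of [13].
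- **Arbitrary (all):** any measurable $e_C,e_D$ with $|e_C|,|e_D|\le n\omega u$. This includes unequal shares and rules that depend on group composition.

### 2.2. Replicator equation

Let $f=x/(x+y)$, and let $p_C,p_D$ be the mean payoffs without incentives. Then [12]

$$
fp_C+(1-f)p_D-\sigma=\omega\varphi,\qquad p_D-p_C=\omega\psi,
$$

where

$$
\varphi=(r-1)f-\sigma,\qquad \psi=1-r\,\mathbb E[1/S\mid S\ge2],
$$

and $S-1$ is binomial with parameters $n-1$ and $1-z$. In the coordinates $\xi=\ln(x/y)$ and $\eta=\ln((1-z)/z)$, the replicator equation is

$$
\dot\xi=-\omega\psi+e_C-e_D,\qquad \dot\eta=\omega\varphi+fe_C+(1-f)e_D. \tag{1}
$$

The functions $\omega,\varphi,\psi,\ell_R,\ell_P$ are smooth in $(f,z)\in[0,1]^2$. As $\xi$ increases, $\varphi$ increases from $-\sigma$ to $\alpha$. As $\eta$ increases, $\psi$ runs monotonically from $-\beta$ to $d$. Indeed, $\partial_\eta\psi=-r\operatorname{Cov}(S,1/S\mid S\ge2)$, which is positive for $n\ge3$ and zero for $n=2$.

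For $r>2$, let $\xi^*$ and $\eta^*$ be the zeros of $\varphi$ and $\psi$. The constant of motion found in [12] is

$$
H(\xi,\eta)=\int_{\xi^*}^{\xi}\varphi+\int_{\eta^*}^{\eta}\psi=\max\{\alpha\xi,-\sigma\xi\}+\max\{d\eta,-\beta\eta\}+O(1). \tag{2}
$$

It is strictly convex. Each level set $\{H=h\}$ with $h>0$ is a periodic orbit of the uncontrolled system. We call it a *free orbit* and denote its period by $\Theta(h)$. Under reward or punishment we have $\dot H=ug_i$, where

$$
g_R=\ell_R(\varphi+f\psi)=\frac{\ell_R}{\omega}(p_D-\sigma),\qquad g_P=\ell_P\big(\varphi-(1-f)\psi\big)=\frac{\ell_P}{\omega}(p_C-\sigma). \tag{3}
$$

Writing $g^+=\max\{g,0\}$, we define the orbit averages

$$
G_i(h)=\frac1{\Theta(h)}\oint_{H=h}(g_i^+)^2\,\mathrm dt .
$$

They are positive, because $g_i>0$ on the half-line $\Sigma=\{\eta=\eta^*,\ \xi>\xi^*\}$.

### 2.3. Optimal control problems with a deadline

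Throughout, we fix an initial state with $x,y,z>0$ that is not a rest point of the uncontrolled system. For each class $i$ and deadline $T\in(0,\infty]$, let $J_i^*(T,\delta)$ be the infimum of

$$
J=\int_0^{t_f}\frac{(nu)^2}{2}\,\mathrm dt\qquad\text{subject to (1)},\quad t_f\le T,\quad x(t_f)\ge1-\delta .
$$

Put $\Lambda=\ln(1/\delta)$. For $r>2$, let $h_0>0$ be the initial value of $H$, and let $h_\delta$ be the minimum of $H$ on the target set $\{x\ge1-\delta\}$. We take $\delta$ small enough that $h_\delta>h_0$, and set

$$
I_i=\int_{h_0}^{h_\delta}\frac{\mathrm dh}{\sqrt{G_i(h)}},\qquad K_i(\delta)=\frac{n^2I_i^2}{2}\qquad(i=R,P).
$$

For $r>2$, we say that deadlines $T=T(\delta)$ have *patience* $s\in[0,1]$ if, as $\delta\to0$,

$$
\frac T\Lambda\to\infty\qquad\text{and}\qquad\min\Big\{1,\frac{\ln T}{\gamma\Lambda}\Big\}\to s .
$$

For $r\le2$, we assign patience $s=0$ to all deadlines with $T/\Lambda\to\infty$, including $T=\infty$.

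The compulsory game serves as our benchmark. The optimal strategies of [1] give $\dot\xi=d$, and their intensities tend to $2d$ and $2d/n$ as $x\to1$. Their costs are therefore

$$
2n^2d\,\Lambda+O(1)\quad\text{(reward)},\qquad 2d\,\Lambda+O(1)\quad\text{(punishment)}. \tag{4}
$$

No reallocation of the budget changes this order in the compulsory game. There $\dot\xi\le2nu-d\le(nu)^2/d$, so $J\ge d\Lambda/2-O(1)$.

Unless stated otherwise, constants depend only on $n,r,\sigma$ and the initial state. The symbol $\asymp$ means equality up to such constant factors.

## 3. Results

### 3.1. Optimal control strategy of positive incentive

**Theorem 1.**

*(a) Let $r>2$ and fix $\delta$ with $h_\delta>h_0$. As $T\to\infty$,*

$$
J_R^*(T,\delta)=\frac{K_R(\delta)}{T}+O_\delta(T^{-2}).
$$

*This accuracy is attained by the feedback*

$$
u=\frac{I_R}{T-T_0}\,\frac{g_R^+}{\sqrt{G_R(H)}}, \tag{5}
$$

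*switched off when $H=h_\delta$, for a suitable $T_0$ independent of $T$.*

*(b) Let $1<r<n$. For deadlines of patience $s$, we have $J_R^*/\Lambda\to j_R(s)$ as $\delta\to0$, where*

$$
j_R(s)=\begin{cases}2n^2d\Big(1-\dfrac{\alpha+d}{\alpha}s\Big),& s\le\dfrac{\alpha}{\alpha+2d},\\[3mm] \dfrac{n^2\alpha(1-s)^2}{2s},&\text{otherwise.}\end{cases}
$$

The proofs are in Appendices B and C. By (3), strategy (5) rewards cooperators only while *defectors* earn more than loners. The institution widens the natural cycle a little on each revolution, until the cycle itself carries the population to the target.

Since $j_R(0)=2n^2d$, part (b) interpolates between the compulsory cost (4) and zero. For $r\le2$, the leading term remains that of (4) even with unlimited time.

### 3.2. Optimal control strategy of negative incentive

**Theorem 2.**

*(a) Theorem 1(a) holds with $R$ replaced by $P$.*

*(b) Let $1<r<n$. For deadlines of patience $s$, we have $J_P^*/\Lambda\to j_P(s)$ as $\delta\to0$, where*

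$$
j_P(s)=\begin{cases}2d\Big(1-\dfrac{\alpha+d}{\alpha}s\Big),& s\le\dfrac{\alpha-d}{\alpha+d},\\[3mm] \dfrac{(\alpha+d)^2(1-s)^2}{2\alpha},&\text{otherwise.}\end{cases}
$$

The proofs are again in Appendices B and C. Here the feedback punishes defectors only while *cooperators* earn more than loners.

If $\alpha<d$, the first branch is empty and $j_P(0)>2d$. The exit option then makes punishment more expensive for an impatient institution, because fines cannot speed up the return of loners.

The target is a single visit to $x\ge1-\delta$, as in [1]. Later works [2,3] charge only for incentives actually applied. Under that accounting, cooperation can be made permanent at an arbitrarily small cost. The mean total fine in a group is $ny\ell_Pu$.

**Corollary 1.** *If $r>2$, then for every $\varepsilon>0$ there is a punishing strategy with $x(t)\to1$ and $\frac12\int_0^\infty(ny\ell_Pu)^2\,\mathrm dt<\varepsilon$.*

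### 3.3. Lower bound for arbitrary incentive strategies

The next theorem is uniform in the deadline. It shows that for $r>2$ no allocation rule improves on plain reward or plain punishment by more than a constant factor (see Appendix D).

**Theorem 3.** *Let $r>2$. There are $C_0,\delta_0>0$ such that, uniformly for $\delta\le\delta_0$ and $C_0\Lambda\le T<\infty$,*

$$
J^*_{\rm all}\asymp J^*_{\rm mix}\asymp J_R^*\asymp J_P^*\asymp\frac{\ln^2\!\big(1+\sqrt{\delta^{-\gamma}/T}\,\big)}{\Lambda}.
$$

In particular, $K_i(\delta)\asymp\delta^{-\gamma}/\Lambda$. The scale $\delta^{-\gamma}$ arises because a cycle that comes within $\delta$ of full cooperation also passes through states where only a fraction of order $\delta^\gamma$ participates. Games are rare there, so both selection and incentives act slowly.

### 3.4. Comparison between positive and negative incentives

The comparison is governed by the single number $Q=\big(n\alpha/(\alpha+d)\big)^2$ (see Appendix E).

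**Theorem 4.** *Let $r>2$.*

*(a) As $\delta\to0$, we have $K_R(\delta)/K_P(\delta)\to Q$.*

*(b) If $Q\ge1$, then $J^*_{\rm mix}/\Lambda\to j_P(s)$ for deadlines of any patience $s$. Thus no mixed strategy beats punishment at order $\Lambda$.*

*(c) If $Q<1$, then $j_R(s)<j_P(s)$ whenever $\max\{Q,\alpha/(\alpha+2d)\}<s<1$.*

The ranking in (4) is therefore reversed, for a sufficiently patient institution, when

$$
\sigma>r-1-\frac{n-r}{n(n-1)}.
$$

This condition does not involve the initial state, unlike the reversal in [2,3], which requires $x(0)<\delta$.

Table 1 evaluates the formulas for the values $n=5$ and $r=3$ used in [1]. The threshold is then $\sigma=1.9$.

**Table 1.** The leading cost coefficients $(j_R,j_P)$. The compulsory game gives $(20,\ 0.8)$.

| | $s=0$ | $s=0.25$ | $s=0.5$ | $s=0.75$ | $s=1$ |
|---|---|---|---|---|---|
| $\sigma=1$ ($\gamma=2.8$) | (20, 0.8) | (13, 0.52) | (6, 0.245) | (1.04, 0.061) | (0, 0) |
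| $\sigma=1.95$ ($\gamma=0.9$) | (20, 2.025) | (1.41, 1.14) | (0.31, 0.51) | (0.052, 0.127) | (0, 0) |

## 4. Discussion

In the compulsory game, selection always works against the institution, and waiting cannot reduce the cost below (4). With an exit option and $r>2$, progress is stored in a conserved quantity. It can be accumulated in small steps, which a quadratic cost makes cheap. Theorems 1–3 quantify the time this requires. For $r\le2$ there are no closed orbits, and neither reward nor punishment gains anything at leading order.

The conclusions depend on the model. The $1/T$ law uses the quadratic cost, and we do not claim that total linear expenditure vanishes. It also uses exact conservation of $H$, which mutation would generally destroy. Subsidies to players who find no partner lie outside Theorem 3. Finally, a finite population may lose its last participants during the slow part of the cycle. The trade-off in the presence of that risk remains open.

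## Appendix A: Preliminary estimates

Below, $c$ and $C$ are positive constants that may change from line to line. For $\delta\le1/2$,

$$
\{\xi,\eta\ge\Lambda+1\}\subset\{x\ge1-\delta\}\subset\{\xi,\eta\ge\Lambda-1\}. \tag{A1}
$$

For $r>2$, (2) therefore gives $h_\delta=(\alpha+d)\Lambda+O(1)$ and $e^{h_\delta/\beta}\asymp\delta^{-\gamma}$.

We have $\omega\asymp\min\{1,e^\eta\}$, and every strategy satisfies $|\dot\eta|\le C\omega(1+u)$. Hence

$$
\int_0^{t_f}\Big|\frac{\mathrm d}{\mathrm dt}e^{-\eta}\Big|\,\mathrm dt\le C(T+J). \tag{A2}
$$

Set $(\mu,\nu)=(1,1)$ for reward and $(\mu,\nu)=(n,0)$ for punishment. At full cooperation the velocity in (1) is $(\mu u-d,\ \alpha+\nu u)$.

**Lemma 1.** *Consider reward or punishment of constant intensity $u$.*

*(a) If $u=2d$, then $\xi$ and $\eta$ eventually grow at least linearly in time.*

*(b) Fix $\bar u$ and $\eta_0$. There is $E=E(\bar u,\eta_0)$ such that the following holds for large $\Lambda$. Start from $(\xi_1,\eta_1)$ with $\eta_1\ge\eta_0$ and $u\le\bar u$. If $t_1\le\Lambda^2$ and $\xi_1+(\mu u-d)t\ge2\sqrt\Lambda$ on $[0,t_1]$, then on this interval*

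$$
|\xi-\xi_1-(\mu u-d)t|+|\eta-\eta_1-(\alpha+\nu u)t|\le E .
$$

*Proof.* For bounded $u$ and large $\xi$,

$$
\dot\eta\ge\omega\big(\varphi-nu(1-f)\big)\ge\alpha\omega/2. \tag{A3}
$$

(a) Since $\ell_i\ge\omega$ and $\psi\le d$, we have $\dot\xi\ge d\,\omega$. If $\int_0^\infty\omega\,\mathrm dt$ were finite, then $\eta$ would be bounded and $\omega$ would be bounded below, a contradiction. Thus $\xi\to\infty$. By (A3), $\omega$ eventually increases, and the claim follows.

(b) As long as $\xi\ge\sqrt\Lambda$, (A3) gives $\eta\ge\eta_0+ct$. The velocity differs from its value at full cooperation by $O(e^{-\xi}+e^{-\eta})$. The integral of this error is $O(\Lambda^2e^{-\sqrt\Lambda}+1)$, which defines $E$. Consequently $\xi\ge2\sqrt\Lambda-E>\sqrt\Lambda$, so the estimate persists up to $t_1$. ∎

**Lemma 2.** *Let $r>2$. For $h\ge h_0$,*

$$
\Theta(h)\asymp e^{h/\beta},\qquad \Theta(h)G_i(h)=\frac{\bar g_i^{\,2}}{\alpha d}\,h+O(1),
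$$

*where $\bar g_R=\alpha+d$ and $\bar g_P=n\alpha$ are the values of $g_i$ at full cooperation.*

*Proof.* By continuity it suffices to treat large $h$. Cut the orbit into two central arcs, where $|\xi-\xi^*|\le1$, and two side arcs.

On the central arcs, $|\psi|\asymp1$ and $\mathrm dt=|\mathrm d\xi|/(\omega|\psi|)$. By (2), the upper arc has $\eta=h/d+O(1)$ and takes time $O(1)$. The lower arc has $\eta=-h/\beta+O(1)$ and takes time of order $e^{h/\beta}$. On the side arcs, $|\varphi|\asymp1$ and $\mathrm dt=|\mathrm d\eta|/(\omega|\varphi|)$, so they take time $O(e^{h/\beta}+h)$. This proves the first claim.

Since $|g_i|\le C\omega$, the central arcs and the parts of the side arcs with $\eta\le0$ contribute $O(1)$ to $\oint(g_i^+)^2\mathrm dt$. On the remaining parts, $\eta$ runs from $0$ to $h/d+O(1)$, and (2) gives $|\xi|\ge c(h-\eta d)-O(1)$.

The integrand with respect to $\eta$ is $(g_i^+)^2/(\omega|\varphi|)$. Up to an error $O(e^{-|\xi|}+e^{-\eta})$, it equals $\bar g_i^{\,2}/\alpha$ on the right arc. Up to the same error it is zero on the left arc, because $g_i<0$ at full defection. The errors integrate to $O(1)$. ∎

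**Lemma 3.** *Let $r>2$, $h\ge h_0$ and $N\ge1$. Either reward or punishment can bring the system to the point of $\Sigma$ with $H=h$ in time $O(Ne^{h/\beta})$ and at cost $O(1/(Nh))$.*

*Proof.* We first show that there is $c_1>0$ with the following property: a trajectory with $0\le u\le1$ that starts on $\Sigma$ at level $k\ge h_0$ has $g_i\ge c_1$ for a time $c_1k$.

For large $k$, it starts at $\xi=k/\alpha+O(1)$. Since $\dot\xi\ge-d$, it keeps $\xi\ge k/(3\alpha)$ for a time $k/(2\alpha d)$. During this time (A3) gives $\eta\ge\eta^*$, and (3) gives $g_i\ge\omega(\eta^*)\alpha/2$. For bounded $k$, the property holds because $g_i$ is initially bounded below and changes at bounded speed.

Let $\Delta_0=\min\{1,c_1^2h_0\}$. For $\Delta\le\Delta_0$, apply $u=\Delta/(c_1^2k)$ until $H$ has risen by $\Delta$, and then follow the free orbit back to $\Sigma$. This step costs $O(\Delta^2/k)$ and takes time $O(e^{k/\beta})$.

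Now follow the initial free orbit to $\Sigma$ and repeat such steps with

$$
\Delta(k)=\Delta_0N^{-1}e^{-(h-k)/(2\beta)},
$$

shortening the last one so that it ends at level $h$. The steps have length at most $1$, so we may compare sums with integrals. The total cost and time are at most

$$
C\int_{h_0}^h\frac{\Delta(k)}k\,\mathrm dk=O\Big(\frac1{Nh}\Big),\qquad C\int_{h_0}^h\frac{e^{k/\beta}}{\Delta(k)}\,\mathrm dk+Ce^{h/\beta}=O(Ne^{h/\beta}),
$$

respectively. ∎

## Appendix B: Proofs of Theorems 1(a), 2(a) and Corollary 1

In the proof of the theorems, constants may depend on $\delta$, and we drop the index $i$.

The function $\chi=(g^+)^2/G(H)$ is $C^1$ on $\{H>0\}$ and has time average $1$ on every free orbit. Define $W$ by integrating $\chi-1$ along the free orbit from $\Sigma$. The integral over a full period vanishes, so $W$ is single-valued and $C^1$.

In the compact annulus $\{h_0\le H\le h_\delta\}$, a controlled trajectory satisfies $\dot W=\chi-1+O(u)$. Hence, on any interval $[t_1,t_2]$ spent in the annulus,

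$$
\Big|\int_{t_1}^{t_2}\chi\,\mathrm dt-(t_2-t_1)\Big|\le C\Big(1+\int_{t_1}^{t_2}u\,\mathrm dt\Big). \tag{B1}
$$

**Lower bound.** We may assume $J\le2K/T$. Then $\int u\,\mathrm dt=O(1)$ by the Cauchy–Schwarz inequality. Let $t_2$ be the first time with $H=h_\delta$, and let $t_1$ be the last earlier time with $H=h_0$. By $\dot H=ug$, $u\ge0$ and (B1),

$$
I^2=\Big(\int_{t_1}^{t_2}\frac{ug}{\sqrt{G(H)}}\,\mathrm dt\Big)^2\le\int_{t_1}^{t_2}u^2\,\mathrm dt\int_{t_1}^{t_2}\chi\,\mathrm dt\le\frac{2J}{n^2}(T+C).
$$

Thus $J\ge K/(T+C)$.

**Upper bound.** Use $u=\varepsilon\sqrt\chi$ with small $\varepsilon>0$. Then $H$ is nondecreasing and

$$
\frac{\mathrm d}{\mathrm dt}\int_{h_0}^{H}\frac{\mathrm dh}{\sqrt{G(h)}}=\varepsilon\chi .
$$

While $H\le h_\delta$, (B1) gives $I/\varepsilon\ge(1-C\varepsilon)t-C$. The level $h_\delta$ is therefore reached by time $I/\varepsilon+C'$. The cost is exactly $\frac12n^2\varepsilon^2\int\chi\,\mathrm dt=\frac12n^2\varepsilon I$.

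The free orbit then meets the target within time $\Theta(h_\delta)$. Choosing $T_0=C'+\Theta(h_\delta)$ and $\varepsilon=I/(T-T_0)$ gives (5), with cost $K/(T-T_0)$. ∎

**Proof of Corollary 1.** Since $y\ell_P\le1$, Theorem 2(a) lets us reach $x\ge1-\delta$ at a charge below $\varepsilon/2$, for any small $\delta$. From then on use $u=2d$. By (A1) and (A3), $\eta$ grows at least linearly, $\omega\ge1/2$ and $\dot\xi\ge d/2$. Hence $x\to1$, and after a further time $t$ we have $y\le e^{-\xi}\le\delta e^{1-td/2}$. The remaining charge is $O(\delta^2)$, with a constant independent of $\delta$. ∎

## Appendix C: Proofs of Theorems 1(b) and 2(b)

Put $\kappa=s(\alpha+d)/\alpha$. For $0\le s<1$, define the intensities

$$
\hat u_R=\min\Big\{2d,\frac{\alpha(1-s)}s\Big\},\qquad \hat u_P=\frac1n\min\{2d,(\alpha+d)(1-s)\},
$$

with $\hat u_R=2d$ at $s=0$. On the first branch of $j_i$, let $\tau_i=(1-\kappa)/d$. On the second branch, let $\tau_R=s/\alpha$ and $\tau_P=1/\alpha$. Substitution gives

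$$
\kappa+(\mu\hat u_i-d)\tau_i\ge1,\qquad(\alpha+\nu\hat u_i)\tau_i\ge1,\qquad \tfrac12n^2\hat u_i^2\tau_i=j_i(s). \tag{C1}
$$

### Upper bound

Suppose first that the patience is $s>0$, and fix $s'\in(0,s)$ with corresponding value $\kappa'$. Apply Lemma 3 with $h=s'(\alpha+d)\Lambda$ and $N=1$. This reaches $(\kappa'\Lambda+O(1),\eta^*)$ at cost $o(1)$, in time $O(\delta^{-s'\gamma})=o(T)$.

Take the pair $(\hat u_i,\tau_i)$ for $s'$. Increase the intensity slightly, and then the duration by a still smaller amount. This gives a pair $(u,\tau)$ for which both inequalities in (C1) are strict. By Lemma 1(b) and (A1), applying $u$ for time $\tau\Lambda=o(T)$ reaches the target. Letting the increments vanish and $s'\uparrow s$ gives $\limsup J_i^*/\Lambda\le j_i(s)$.

If $s=0$, use Lemma 1(a) instead to reach $\xi\ge2\sqrt\Lambda$ and $\eta\ge0$, with time and cost $O(\sqrt\Lambda)$. The same final stage applies, since now $\mu u>d$.

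### Lower bound

We may assume $s<1$ and $J=O(\Lambda)$. Fix a small $\varepsilon>0$. Choose a constant $m>\max\{0,\xi(0),\eta(0)\}$ that is large in terms of $\varepsilon$ and $s$. Error terms below may depend on $m$. Let $t_0$ be the last time before $t_f$ with $\eta=m$, so that $\eta\ge m$ on $[t_0,t_f]$.

**Step 1: the head start at time $t_0$.** We claim that every mixed strategy satisfies

$$
\xi(t_0)\le\frac{\alpha}{\alpha-\varepsilon}\,\kappa\Lambda+o(\Lambda). \tag{C2}
$$

This is clear if $\xi(t_0)\le m$. Otherwise, let $t_1$ be the last time before $t_0$ with $\xi=m$. On $[t_1,t_0]$, the variable $\zeta=\ln(x/z)=\eta+\ln f$ satisfies $\eta-1\le\zeta\le\eta$ and

$$
\dot\zeta=\omega\big(\varphi-(1-f)\psi\big)+e_C\ge(\alpha-\varepsilon)\omega .
$$

So $\zeta$ increases and stays below $m$. Since $\omega\le Ce^\zeta$, we obtain

$$
\int_{t_1}^{t_0}\omega\,\mathrm dt\le\frac{m-\zeta(t_1)}{\alpha-\varepsilon},\qquad \int_{t_1}^{t_0}\omega^2\,\mathrm dt=O(1).
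$$

Now $\dot\xi\le\beta\omega+n\omega u$. By Cauchy–Schwarz, the second term integrates to $O(\sqrt\Lambda)$. If $r\le2$, the first term is nonpositive, and (C2) follows for any deadline. If $r>2$, then (A2) gives $-\zeta(t_1)\le\ln T+O(1)=s\gamma\Lambda+o(\Lambda)$. Since $\beta s\gamma=\alpha\kappa$, (C2) follows again.

**Step 2: the cost after time $t_0$.** Let $V=\lambda_1\xi+\lambda_2\eta$, where

$$
\begin{aligned}
&\text{reward:}&&\lambda_1=\frac{n^2\hat u_R(\alpha+\hat u_R/2)}{\alpha+d},&&\lambda_2=\frac{n^2\hat u_R(d-\hat u_R/2)}{\alpha+d},\\
&\text{punishment:}&&\lambda_1=n\hat u_P,&&\lambda_2=\frac{\lambda_1(d-\lambda_1/2)}{\alpha}.
\end{aligned}
$$

In both cases $\lambda_1>0$ and $\lambda_2\ge0$, and substitution gives

$$
\mu\lambda_1+\nu\lambda_2=n^2\hat u_i,\qquad \lambda_1d-\lambda_2\alpha=\tfrac12n^2\hat u_i^2,\qquad \lambda_1(1-\kappa)+\lambda_2=j_i(s). \tag{C3}
$$

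By (1), $\dot V\le-V_0+uV_1$. Here $V_0=\omega(\lambda_1\psi-\lambda_2\varphi)$, while $V_1=\ell_R(\lambda_1+\lambda_2f)$ for reward and $V_1=n\lambda_1$ for punishment. On the edge $z=0$,

$$
V_0=\tfrac12n^2\hat u_i^2+\lambda_2(r-1)(1-f)>0 .
$$

By (C3), the inequality

$$
V_1^2\le2n^2V_0 \tag{C4}
$$

holds on this whole edge for punishment, and at its endpoint $f=1$ for reward. By continuity, it holds with an extra factor $1+\varepsilon$ on $\{\eta\ge m\}$ for punishment, and on $\{\xi,\eta\ge m\}$ for reward. In these regions,

$$
\dot V\le\frac{u^2V_1^2}{4V_0}\le(1+\varepsilon)\frac{(nu)^2}2 .
$$

If the trajectory stays in the relevant region during $[t_0,t_f]$, integration and (A1) give

$$
(1+\varepsilon)J\ge\lambda_1\big(\Lambda-1-\xi(t_0)\big)+\lambda_2(\Lambda-1-m).
$$

By (C2) and (C3), the right side is at least $\big(j_i(s)-O(\varepsilon)\big)\Lambda-o(\Lambda)$, where the constant in $O(\varepsilon)$ does not depend on $m$.

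The only remaining case is a rewarded trajectory with $\xi<m$ at some time in $[t_0,t_f]$. Integrate instead from the last time with $\xi=m$, using the pair $(\lambda_1,\lambda_2)=(2n^2d,0)$ that belongs to $s=0$. This gives $(1+\varepsilon)J\ge j_R(0)(\Lambda-1-m)$, and $j_R(0)\ge j_R(s)$.

Letting $\delta\to0$ and then $\varepsilon\to0$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

Let $v=\delta^{-\gamma}/T$, so that $\ln v\le\gamma\Lambda$. The function $\ln^2(1+\sqrt v)$ is of order $v$ for $v\le1$, and of order $(1+\ln v)^2$ for $v\ge1$. Since $J^*_{\rm all}\le J^*_{\rm mix}\le\min\{J_R^*,J_P^*\}$, it suffices to bound $J^*_{\rm all}$ from below and $J_R^*,J_P^*$ from above.

**Lower bound.** The claimed bound is $O(\Lambda)$, so we may assume $J\le\Lambda$. Put

$$
\Delta=\min\{h_\delta/2,\ 1+\beta(\ln v)^+\},\qquad h=h_\delta-\Delta .
$$

For small $\delta$ we have $h>h_0$. Hence there is an interval $[t_1,t_2]$ on which $H$ passes from $h$ to $h_\delta$ while staying between these values. On it, the vector $X=(\xi-\xi^*,\eta-\eta^*)$ has length of order $\Lambda$.

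Let $\vartheta$ be a continuous polar angle of $X$. Convexity gives $X\cdot\nabla H\ge H$, so (1) yields

$$
\dot\vartheta\ge\frac{\omega\,X\cdot\nabla H}{|X|^2}-\frac{C\omega u}{|X|}\ge\frac{c\omega-Cu^2}{\Lambda}. \tag{D1}
$$

The last step uses Young's inequality and $\omega\le1$.

Whenever $\vartheta$ increases by $2\pi$, the trajectory meets $\Sigma$, where $e^{-\eta}=e^{-\eta^*}$. It also meets the half-line $\{\xi=\xi^*,\ \eta<\eta^*\}$, where $e^{-\eta}\ge ce^{h/\beta}$. Each such turn therefore contributes at least $ce^{h/\beta}$ to the left side of (A2). It follows that

$$
\vartheta(t_2)-\vartheta(t_1)\le C\big(1+Te^{-h/\beta}\big)\le C\big(1+e^{\Delta/\beta}/v\big)\le C(1+1/v).
$$

Integrating (D1) gives $\int_{t_1}^{t_2}\omega\,\mathrm dt\le C\Lambda(1+1/v)$. Since $|\dot H|\le C\omega u$, Cauchy–Schwarz now gives

$$
\Delta^2\le CJ\Lambda(1+1/v).
$$

As $\Delta\asymp1+(\ln v)^+$, this is the required bound.

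**Upper bound.** Choose $C_1$ so that the strategy of Lemma 3, followed by one free revolution, takes time at most $C_1Ne^{h/\beta}$. Define $h$ by $C_1e^{h/\beta}=T/2$. Then $h_\delta-h=\beta\ln v+O(1)$.

*Case $h\ge h_\delta$.* Here $v=O(1)$. Apply Lemma 3 at level $h_\delta$ with $N=e^{(h-h_\delta)/\beta}\asymp1/v$, and follow the free orbit to the target. The cost is $O(v/\Lambda)$.

*Case $h_\delta/2\le h<h_\delta$.* Here $v\ge c$. Lemma 3 with $N=1$ reaches $(h/\alpha+O(1),\eta^*)$ by time $T/2$, at cost $O(1/\Lambda)$. Then apply $u=(h_\delta-h+B)/\Lambda$ for time $\Lambda/\alpha+B'$, where $B,B'$ are constants.

For small $\delta$, this duration is at most $T/2$ and $u\le\alpha+d$. The linear motion in Lemma 1(b) ends at a point whose coordinates are at least

$$
\Lambda+B/\alpha-B'd-O(1)\qquad\text{and}\qquad \Lambda+\alpha B'+\eta^* .
$$

Neither this $O(1)$ term nor $E$ depends on $B$ or $B'$. Choose first $B'$ and then $B$ so that both numbers exceed $\Lambda+1+E$. Then Lemma 1(b) applies and the target is reached. The total cost is $O\big((1+h_\delta-h)^2/\Lambda\big)$, as required.

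*Case $h<h_\delta/2$.* Here $\ln v\asymp\Lambda$. By Lemma 1(a), the constant strategy $u=2d$ reaches the target with time and cost $O(\Lambda)$. It meets the deadline if $C_0$ is large. ∎

## Appendix E: Proof of Theorem 4

(a) By Lemma 2, $G_P(h)/G_R(h)\to Q$ and $G_i(h)\to0$ as $h\to\infty$. Both integrals $I_i$ therefore diverge as $\delta\to0$, and $I_R/I_P\to\sqrt Q$.

(b) The upper bound follows from Theorem 2(b). For the lower bound, let $s<1$ and follow Appendix C with the multipliers for punishment. Step 1 already covers mixed strategies. In Step 2 we now have

$$
V_1=\max\{n\lambda_1,\ \ell_R(\lambda_1+\lambda_2f)\}.
$$

It suffices to verify (C4) for the second entry on the whole edge $z=0$.

Put $\rho=\lambda_2/\lambda_1$. The condition $Q\ge1$ means $d\le(n-1)\alpha$, so $0\le\rho\le d/\alpha\le n-1$. Moreover $2(r-1)/\lambda_1\ge1$, because $r>2$ and $\lambda_1\le2d<2$. Thus (C4) follows from

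$$
\Big(\frac{\ell_R(1+\rho f)}n\Big)^2\le1+\rho(1-f). \tag{E1}
$$

The left side is convex in $\rho$ and the right side is affine, so only the endpoints need checking. At $\rho=0$, (E1) follows from $\ell_R\le n$.

At $\rho=n-1$, put $q=(n-1)(1-f)$. On the edge, $\ell_R=\sum_{k=0}^{n-1}(1-f)^k\le1+q$ and $f\ell_R\le1$. The left side of (E1) is therefore at most

$$
(1+q/n)^2\le1+3q/n\le1+q,
$$

where we used $q\le n$ and $n\ge3$. The latter holds because $n>r>2$.

(c) If $Q<1$, then $\alpha<d$, so $j_P$ is given by its second branch for all $s$. For $\alpha/(\alpha+2d)<s<1$ we then have $j_R(s)/j_P(s)=Q/s$, which is below $1$ when $s>Q$. ∎
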